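# The Cost of Average Accuracy in Subtraction-Free Fast Hough Transforms: Tight Bounds for Square and Tall Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hough transform (HT) sums an image along discrete approximations of straight lines, and fast algorithms pay for their speed with less accurate lines. The superpixel algorithm $FHT2SP$ of Kazimirov and Nikolaev keeps the maximum error bounded with $O(wh\ln^3 w)$ additions on a $w\times h$ image. One might hope to return to linearithmic cost by asking only for a small average error, or by interpolating between pixels. We prove that for $h\ge w$ this is impossible without subtraction. Among linear algorithms with nonnegative coefficients whose outputs spread their weight along their lines, bounded mean error costs $\Theta(wh\ln^2 w)$ operations. More generally, error $E$ in the $L^p$ norm costs $\Theta(p\,wh\ln^2 w/E^2)$ for $1\le p\le\ln w$ and $1\le E\le\sqrt{p\ln w}$. In this whole range, $FHT2SP$ with a suitable square superpixel attains the optimal order. The linear–log-squared bound is also tight for subtraction-free approximation of the Radon transform of Lipschitz images.

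## 1. Introduction

The Hough transform (HT), or discrete Radon transform, assigns to each line the sum of the pixel values near it. It was introduced to find particle tracks [1] and is now a basic operation in image analysis and tomography. Fast HT algorithms share partial sums between neighbouring lines, and this sharing bends the lines. The Brady–Yong algorithm [2] and its arbitrary-size version $FHT2DT$ [3] use $O(wh\ln w)$ additions, with a maximum error of order $\ln w$.

Kazimirov and Nikolaev [4] reduce the maximum error to a constant. Their algorithm $FHT2SP$ expands each pixel into a superpixel with side of order $\ln w$, which raises the cost to $O(wh\ln^3 w)$. The superpixel size is a free parameter, so their construction gives a whole curve of trade-offs between cost and accuracy.

We ask whether this curve can be improved under two natural relaxations. First, a few stray pixels hardly affect a line sum, so the error may be measured on average. Second, an algorithm may interpolate, that is, combine partial sums with arbitrary nonnegative weights.

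For $h\ge w$ we answer this up to constant factors. Consider subtraction-free algorithms in which no output concentrates its weight in a small part of the image width. Put $\bar p=\min(p,\ln w)$. We prove that the least cost of an $L^p$ error at most $E$ is

$$\Theta\!\left(\frac{\bar p\,wh\ln^2 w}{E^2}\right),\qquad 1\le p\le\infty,\quad 1\le E\le\sqrt{\bar p\ln w},$$

and that $FHT2SP$ attains it. Thus averaging the error saves exactly one of the two extra logarithms, and interpolation saves at most a constant factor. The main work is the lower bound, which assumes no recursive structure, depth bound or shift invariance.

## 2. Related work

The closest lower bound is due to Khanipov [5]. For $n\times n$ images he proved that $\Omega(n^2\ln n)$ additions are needed, both for the Brady–Yong patterns and for patterns lying in strips of constant width, and he asked for stronger bounds. His argument for strips limits the size of common parts of patterns. It requires every pixel of a pattern to be near its line.

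Superpixels go back to Brady [6], and [4] extends them to arbitrary sizes. Exact digital lines can be summed with $O(n^{8/3})$ additions [7]. Multilevel schemes based on interpolation run in time $O(n^2\ln n)$ [8, 9], and in [9] image quality is restored by Fourier postprocessing. Smirnov and Karpenko [10] showed that the deviation of the Brady–Yong patterns is asymptotically normal, with variance about $(\log_2 n)/48$. Like theirs, our accuracy estimate writes the deviation as a sum over binary digits.

Our lower bound borrows two general tools: a robust location estimator in the sense of Huber [11], and the averaging of entropy over dyadic scales, as used by Hochman and Shmerkin [12].

## 3. Model and algorithm description

Pixels are indexed by $(x,y)\in\mathbb Z_w\times\mathbb Z_h$. As in [4], the lines are $\ell(x)=s+tx/(w-1)$ with $(t,s)\in\mathbb Z_w\times\mathbb Z_h$, and the image is extended cyclically in $y$.

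A *subtraction-free circuit* is a finite directed acyclic graph whose sources are the pixels. Every other node computes a linear combination of its predecessors with positive real coefficients. Each line has a designated output node. The *size* $S$ is the number of wires. An algorithm with $T$ additions and any number of multiplications by positive constants gives such a circuit with $S\le 2T$, up to scaling of the outputs.

Each node $v$ computes a linear form with nonnegative coefficients. Dividing them by their sum gives a probability measure $\mu_v$ on the pixels. We write $\mu_\ell$ for the measure of the output for $\ell$. The *$L^p$ orthotropic error* is

$$\mathcal E_p=\Big(\frac1{wh}\sum_\ell\sum_{x,y}\mu_\ell(x,y)\operatorname{dist}\big(y-\ell(x),h\mathbb Z\big)^p\Big)^{1/p}.$$

Its limit $\mathcal E_\infty$ is the maximum error.

We must exclude circuits that return, for example, a single pixel of each line. A circuit is *balanced* if, for every $\ell$ and every $m\ge w^{3/4}$, any set of at most $m$ consecutive columns has $\mu_\ell$-mass at most $4m/w$. An algorithm that gives all columns equal weight is balanced. This includes every algorithm that sums one pixel per column.

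We recall the two algorithms needed for the upper bound. $FHT2DT$ [3] splits a width $n>1$ into $n_0=2^{\lceil\log_2 n\rceil-1}$ and $n_1=n-n_0$. Its pattern of rise $t$ consists of two recursively built patterns of rises $t_i=[t(n_i-1)/(n-1)]$, the second shifted up by $t-t_1$. Here $[\cdot]$ denotes the nearest integer. The *chord* of a pattern is the segment joining its end pixels.

We use $FHT2SP$ [4] with a $k\times k$ superpixel, where $k$ is odd. Each pixel value is copied into the central column of its superpixel, the other entries are zero, and $FHT2DT$ is applied to the expanded image. The line $\ell$ becomes the line $\hat\ell$ given by

$$\hat\ell(\hat x)=k\ell(x)+\tfrac{k-1}2,\qquad \hat x=kx+\tfrac{k-1}2 .$$

The output for $\ell$ is the sum along the pattern $P_{DT}$ whose end pixels are the rounded ends of $\hat\ell$. In the original image, this is the sum along $P_{SP}(x)=\lfloor P_{DT}(\hat x)/k\rfloor$. The cost is $O(k^2wh\ln(kw))$ additions [4, Theorem 2].

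Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 4. Theoretical analysis of complexity and accuracy

### 4.1 Accuracy

**Theorem 1.** *Let $w\ge3$, let $k\le w$ be odd, and let $1\le p\le\infty$. Every pattern of $FHT2SP$ with a $k\times k$ superpixel satisfies*

$$\|P_{SP}-\ell\|_p\le\frac12+C\,\frac{\sqrt{\bar p\ln w}+\ln k}{k},$$

*where the norm is taken for the uniform distribution on the $w$ columns.*

*Proof.* Call the columns $\hat x=kx+(k-1)/2$ *sampled*. Let $\Delta$ be the deviation of $P_{DT}$ from its chord. The chord is within $1/2$ of $\hat\ell$, so

$$|P_{SP}(x)-\ell(x)|\le\frac{k-1}{2k}+\frac{|\Delta(\hat x)|+1/2}{k}=\frac12+\frac{|\Delta(\hat x)|}k .$$

It remains to bound $\|\Delta\|_p$ over the sampled columns. On $w$ points we have $\|\cdot\|_\infty\le e\|\cdot\|_{\ln w}$, so we may assume $p\le\ln w$.

The recursion cuts the width $kw$ into blocks whose widths are decreasing powers of two. Each split moves a chord by at most $1/2$, so the chord of block number $d$ is within $d/2$ of the main chord. The blocks after it have total width below $2^{1-d}kw$. A suffix of width $m$ contains at most $2m/k$ sampled columns, so these blocks contain at most a fraction $2^{2-d}$ of them. Hence the displacement of the block chords has $L^p$ norm $O(p)$.

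Consider a block of width $2^q$ and rise $t$. Both halves have rise $\lfloor t/2\rfloor$. By induction, the height of the pattern at the position with binary digits $z_0,\dots,z_{q-1}$ is $\sum_i z_i\lfloor t2^{i-q}+\frac12\rfloor$. Its deviation from the block chord is therefore $\sum_i z_i\alpha_i$, where

$$\alpha_i=\big\lfloor t2^{i-q}+\tfrac12\big\rfloor-\frac{t2^i}{2^q-1},\qquad|\alpha_i|\le1 .$$

The deviation vanishes at the right end, so $\sum_i\alpha_i=0$ and the deviation equals $\sum_i(z_i-\frac12)\alpha_i$.

Put $\beta=\lceil\log_2k\rceil$. The terms with $i<\beta$ contribute at most $\beta/2$. The sum of the other terms is constant on aligned groups of $2^\beta$ columns, and each group contains at most two sampled columns. By Khintchine's inequality, the $p$-th powers of its absolute values at the sampled columns of the block add up to at most $2\cdot2^{q-\beta}(C\sqrt{pq})^p$. The numbers $2^{q-\beta}$ sum to at most $w$ over all blocks, and $q\le2\log_2w$. Therefore $\|\Delta\|_p\le C(p+\ln k+\sqrt{p\ln w})$, which proves the theorem. ∎

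### 4.2 Computational complexity

The main lower bound allows a fraction $\varepsilon$ of the weight to lie arbitrarily far from the lines.

**Theorem 2.** *There are absolute constants $c>0$ and $w_0$ with the following property. Let $h\ge w\ge w_0$, $1\le E\le w^{1/40}$ and $1/w\le\varepsilon\le e^{-30}$. Suppose that a balanced subtraction-free circuit satisfies*

$$\frac1{wh}\sum_\ell\mu_\ell\big\{(x,y):\operatorname{dist}(y-\ell(x),h\mathbb Z)>E\big\}\le\varepsilon .$$

*Then its size is at least $c\,wh\ln^2w\,\ln(1/\varepsilon)/E^2$.*

*Proof.* We assume throughout that $w$ is large. Put

$$L=\Big\lfloor\frac{\log_2w}4\Big\rfloor,\quad\rho=\frac{\ln(1/\varepsilon)}{15},\quad\theta=\frac\rho E,\quad\eta=\sqrt{\frac\rho L},\quad\delta=\frac\eta\theta=\frac E{\sqrt{\rho L}} .$$

Then $2\le\rho\le L$ and $\eta\le1$. We must prove that $S\ge c\,whL/\delta^2$.

We follow a random path from an output back to a pixel, through $L$ horizontal scales. At a typical scale, the partial sums on the path can be misaligned by only about $\delta$ pixels. A wire at that scale then nearly determines the slope of the line. It also determines the height, up to a shift that depends on the path and may be much larger than $\delta$. An entropy argument shows that this shift cannot help. It follows that two independent paths rarely share such a wire, so there must be many wires.

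**Step 1. Random runs.** Let $\Lambda$ be the set of lines with $t\le w/4$ and $h/4\le s\le h/2$. Then $|\Lambda|\ge wh/20$. These lines stay at heights in $[h/4,3h/4]$. Hence, for $0\le y<h$, the cyclic distance from $y$ to $\ell(x)$ is at most $E$ exactly when $|y-\ell(x)|\le E$.

The measure of a non-source node is a convex combination of the measures of its predecessors, with one coefficient per incoming wire. A *run* chooses $\ell\in\Lambda$ uniformly and starts at its output $V_0$. It then moves backwards through nodes $V_1,V_2,\dots$, using these coefficients as probabilities. On reaching a pixel $(X,Y)$ it stays there. The *history* at time $i$ consists of $\ell$ and the first $i$ moves. Given the history at a stopping time $\tau$, the pixel $(X,Y)$ has law $\mu_{V_\tau}$. The scaled offset $\zeta=\theta(Y-\ell(X))$ satisfies

$$\mathbb P(|\zeta|>\rho)\le20\varepsilon\le e^{-10\rho}.\tag{1}$$

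For $0\le j\le L$ put $m_j=2^{\lceil\log_2w\rceil-j}$. A *$j$-strip* is the set of columns in an interval $[im_j,(i+1)m_j)$, with $i$ an integer. Let $B_j$ be the $j$-strip containing $X$. It is encoded by the digits $\xi_1,\dots,\xi_j$, where $\xi_i=\lfloor X/m_i\rfloor\bmod2$. Since $m_L\ge w^{3/4}$, balance gives

$$\mathbb P(B_j=B\mid\ell)\le8\cdot2^{-j}\quad\text{for every $j$-strip }B.\tag{2}$$

The *level* of a node $v$ is the largest $j\le L$ for which some $j$-strip has $\mu_v$-mass at least $1/10$. Pixels have level $L$, and by (2) outputs have level at most $6$. Let $\sigma_j$ be the first time at which the run is at a node of level at least $j$. These stopping times are nondecreasing in $j$.

We use the scales $j\in\mathcal J=\{j:L/4<j\le L/2\}$. For such $j$, let $\omega_j$ be the wire followed from $V_{\sigma_j-1}$ to $V_{\sigma_j}$, and put

$$r_j=j-\operatorname{level}(V_{\sigma_j-1})\in[1,j].$$

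**Step 2. A robust centre.** Put $\psi(z)=e^{\min(z,3\rho)}$. For a finitely supported probability measure $\nu$ on $\mathbb R$, define the *centre* $U(\nu)$ as the solution $u$ of

$$\int\psi(z-u)\,d\nu(z)=1 .$$

The left side decreases continuously from $e^{3\rho}$ to $0$, strictly wherever it is below $e^{3\rho}$. So the solution exists and is unique. Monotonicity of $\psi$ gives the following property.

**(M)** If the difference of two random variables always lies in an interval, then so does the difference of the centres of their laws.

Let $\bar z$ denote $z$ clipped to $[-\rho,\rho]$, and define

$$M_\nu=\int e^{\bar z}d\nu,\qquad R_\nu(u)=\int\big(\psi(z-u)-e^{\bar z-u}\big)d\nu\quad(|u|\le2\rho).$$

Both are linear in $\nu$, and $e^{-\rho}\le M_\nu\le e^\rho$. The integrand of $R_\nu$ vanishes for $|z|\le\rho$. For other $z$, its absolute value and its Lipschitz constant in $u$ are at most $e^{3\rho}$. We use the Hilbert norm $\|f\|^2=\int_{-2\rho}^{2\rho}(f^2+f'^2)$, which satisfies $\|f\|_\infty^2\le2\|f\|^2$. Put

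$$D(\nu,\nu')=\frac{M_\nu}{M_{\nu'}}-1-\ln\frac{M_\nu}{M_{\nu'}}+\|R_\nu-R_{\nu'}\|^2 .$$

This is nonnegative and convex in $\nu$.

Call $\nu$ *tame* if $\nu(|z|>\rho)\le e^{-3\rho}/4$. We claim that for tame $\nu,\nu'$ and $\gamma=|U(\nu)-U(\nu')|$,

$$|U(\nu)|\le2\rho,\qquad\min(\gamma,\gamma^2)\le32\,D(\nu,\nu').\tag{3}$$

For tame $\nu$, the function $R_\nu$ is bounded by $1/4$ and is $1/4$-Lipschitz. On $[-2\rho,2\rho]$ the defining equation reads $M_\nu e^{-u}+R_\nu(u)=1$. Its left side exceeds $1$ at $-2\rho$ and is below $1$ at $2\rho$. This proves the first claim and gives $U(\nu)=\ln M_\nu-\ln\big(1-R_\nu(U(\nu))\big)$. With $d=\ln(M_\nu/M_{\nu'})$, it follows that

$$\gamma\le|d|+\tfrac43\big(\|R_\nu-R_{\nu'}\|_\infty+\gamma/4\big).$$

Hence $|d|\ge\gamma/3$ or $\|R_\nu-R_{\nu'}\|_\infty\ge\gamma/4$. Since $e^d-1-d\ge\min(|d|,d^2)/3$, either case gives (3).

Let $\nu_\ell(v,B)$ be the law of $\theta(y-\ell(x))$ under $\mu_v$ conditioned on $x\in B$. Let $U_\ell(v,B)$ be its centre. Along a run, put

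$$\nu_j=\nu_\ell(V_{\sigma_j},B_j),\qquad u_j=U(\nu_j).$$

For a stopping time $\tau$, the measure $\nu_\ell(V_\tau,B_j)$ is the conditional law of $\zeta$ given $B_j$ and the history at $\tau$. In particular, $\nu_0,\dots,\nu_L$ is a martingale. With $\Phi_j=\mathbb E\big(\|R_{\nu_j}\|^2-\ln M_{\nu_j}\big)$, we obtain

$$\mathbb E\,D(\nu_j,\nu_i)=\Phi_j-\Phi_i\quad(i\le j),\qquad\Phi_L-\Phi_0\le2\rho+8\rho e^{6\rho}e^{-10\rho}\le3\rho.\tag{4}$$

The second estimate uses Jensen's inequality and (1).

**Step 3. Coarse records of the centres have small entropy.** Put $b_n=2^{\lfloor n/12\rfloor}$ and $N=12\lceil\log_2L\rceil$. Then $N<L/4$, and $b_n<L$ exactly when $n<N$. Let $\bar u_j=u_j$ if all of $\nu_0,\dots,\nu_L$ are tame, and let $\bar u_j=0$ otherwise. For $0\le n<N$ define the *record*

$$Z_n=\big(\lfloor\bar u_{ib_n}/\eta\rfloor\big)_{0\le i\le L/b_n}.$$

For $n\ge N$ let $Z_n$ be constant. Each $Z_n$ determines $Z_{n+1}$.

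Fix $n<N$, write $b=b_n$, and measure entropy in bits. The first entry of $Z_n$ takes $O(L)$ values, because $\rho/\eta\le L$. Let $K_i$ be the successive differences of the entries. For $\gamma\ge0$ we have $\gamma/\eta\le1+\min(\gamma,\gamma^2)/\eta^2$. So (3) gives

$$|K_i|\le2+32\,D(\nu_{ib},\nu_{(i-1)b})/\eta^2 .$$

By (4) and $\rho/\eta^2=L$, the average of $\mathbb E|K_i|$ over $i$ is $O(b)$. Every integer random variable $K$ satisfies $H(K)\le2+2\log_2(1+\mathbb E|K|)$. By concavity,

$$H(Z_n)\le C\ln L+C(L/b)\ln(2b)\le CL/\sqrt b .$$

For any $n\ge0$, let $q_{i,n}$ be the conditional probability, given $(\ell,Z_n,\xi_1,\dots,\xi_{i-1})$, of the value that $\xi_i$ actually takes. By the chain rule and (2),

$$\sum_{i=1}^L\big(1-H(\xi_i\mid\ell,Z_n,\xi_1,\dots,\xi_{i-1})\big)\le3+H(Z_n).$$

By Pinsker's inequality, the $i$-th term is at least $\frac12\mathbb E(2q_{i,n}-1)^2$. The Cauchy–Schwarz inequality now gives

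$$\sum_{i=1}^L\mathbb E|2q_{i,n}-1|\le CL\,b_n^{-1/4}\qquad(n<N).\tag{5}$$

**Step 4. Good runs.** Let $A\ge1$ be a constant, chosen below. A run is *regular at* $j\in\mathcal J$ if the following conditions hold.

- **(R1)** The measures $\nu_0,\dots,\nu_L$ and $\nu_\ell(V_i,B_j)$, $i\ge0$, are all tame.
- **(R2)** $|U_\ell(V_i,B_j)-u_{j-a}|\le A\eta a^3$ whenever $1\le a\le j$ and $\sigma_{j-a}\le i\le\sigma_j$.
- **(R3)** $\operatorname{dist}(X,m_{j-a}\mathbb Z)\ge m_{j-a}/(A(a+1)^2)$ for $0\le a\le j$.
- **(R4)** $\prod_{n=0}^{j-1}q_{j-n,n}\le8e^A2^{-j}$.

We bound the failure probabilities, averaged over $j\in\mathcal J$. In these bounds $C$ does not depend on $A$.

For (R1), the masses of $\{|z|>\rho\}$ form two martingales with mean at most $e^{-10\rho}$. By Doob's maximal inequality, the failure probability is at most $8e^{-7\rho}<10^{-5}$.

For (R2), fix $j$ and $a$, and add $B_j$ to the history. From time $\sigma_{j-a}$ to time $\sigma_j$, the process $D(\nu_\ell(V_i,B_j),\nu_{j-a})$ is a nonnegative submartingale with final mean $\Phi_j-\Phi_{j-a}$. If (R1) holds and (R2) fails for this $a$, then by (3) the process reaches $A\eta^2a^3/32$. Also, $\sum_j(\Phi_j-\Phi_{j-a})\le3\rho a$ by (4). By Doob's inequality, the probabilities of this event sum over $j$ to at most $96L/(Aa^2)$. Summing over $a$ gives an average of at most $C/A$.

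For (R3), put $\gamma=m_{j-a}/(A(a+1)^2)$. Since $m_j\ge w^{7/8}$, we have $\gamma\ge m_j/(3A)\ge w^{3/4}$. The forbidden columns form at most $2^{j-a}+1$ sets of at most $3\gamma$ consecutive columns. By balance, their total probability is at most $48/(A(a+1)^2)$. The sum over $a$ is at most $C/A$.

For (R4), the product of the factors with $n\ge N$ is the probability of the observed strip $B_{j-N}$ given $\ell$. By (2), it is at most $8\cdot2^{N-j}$. The product of the other factors is at most

$$2^{-N}\exp\Big(\sum_{n<N}|2q_{j-n,n}-1|\Big).$$

By (5), the mean of the exponent, averaged over $j$, is at most $C\sum_nb_n^{-1/4}\le C$. Markov's inequality bounds the average failure probability by $C/A$.

Now fix an absolute constant $A$ for which the average probability of not being regular is at most $10^{-3}$. A run is *good at* $j$ if:

- **(G1)** $B_j$ is the heaviest $j$-strip of $\mu_{V_{\sigma_j}}$, with ties broken by taking the leftmost;
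- **(G2)** at every time, the conditional probability of being regular at $j$, given the history, is at least $9/10$.

A good run is regular, by (G2) at the final time. Condition (G1) has probability at least $1/10$, by the definition of $\sigma_j$. By Doob's inequality, (G2) fails with average probability at most $1/100$. Hence

$$\sum_{j\in\mathcal J}\mathbb P(\text{good at }j)\ge cL.\tag{6}$$

**Step 5. Good runs that share a wire have close lines.** Take two independent runs, and mark the quantities of the second with primes. Let $\mathcal C_{j,r}$ be the event that both are good at $j$, that $\omega_j=\omega'_j$, and that $r_j=r$. Put

$$d(x)=\theta(\ell'(x)-\ell(x)),\qquad g=|t-t'|,\qquad\Gamma=\delta2^j .$$

The absolute slope $\kappa=\theta g/(w-1)$ of $d$ satisfies

$$\kappa m_j\ge\eta g/\Gamma.\tag{7}$$

By (M), for any node $v$ and any strip $B$ of positive $\mu_v$-mass,

$$U_\ell(v,B)-U_{\ell'}(v,B)=d(x^*)\quad\text{for some $x^*$ in the convex hull of }B.\tag{8}$$

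Suppose that $\mathcal C_{j,r}$ occurs. By (G1), $B_j=B_j'$. Applying (8) to the common node $V_{\sigma_j}$ gives

$$u_j-u'_j=d(x^*)\quad\text{for some }x^*\in[0,w-1]\text{ with }|x^*-X|\le m_j.\tag{9}$$

We next prove that

$$g\le C\,2^{-r/2}\,\Gamma.\tag{10}$$

Let $v=V_{\sigma_j-1}$. Both runs enter the shared wire from this node, which has level $j-r$. Say that a run *approves* a column if its history just before the shared wire has a continuation that is regular at $j$ and ends in that column. By (G2), the columns approved by both runs have $\mu_v$-mass at least $4/5$. Every $(j-r+1)$-strip has mass below $1/10$, so these columns meet at least nine such strips. Two of them therefore satisfy

$$x_2-x_1>7m_{j-r+1}\ge7m_j .$$

Let $a$ be least such that $x_1$ and $x_2$ lie in one $(j-a)$-strip. Then $r<a\le j$. A multiple of $m_{j-a+1}$ separates the two columns, so (R3) gives

$$x_2-x_1\ge2^{a-1}m_j/(Aa^2).$$

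Let $B^1,B^2$ be the $j$-strips of $x_1,x_2$. Consider regular continuations of the first run that end in $x_1$ and in $x_2$. The time $\sigma_{j-a}$ belongs to their common history, because $v$ has level $j-r\ge j-a$. They also end in the same $(j-a)$-strip, so they have the same value of $u_{j-a}$. By (R2),

$$|U_\ell(v,B^1)-U_\ell(v,B^2)|\le2A\eta a^3 .$$

The same argument applies to $\ell'$. By (8), $\kappa(x_2-x_1-2m_j)\le4A\eta a^3$, and hence

$$\kappa m_j\le16A^2a^52^{-a}\eta\le C2^{-r/2}\eta .$$

Together with (7), this proves (10).

**Step 6. Good runs rarely share a wire.** Condition on $\ell$ and $\ell'$, with $g\ge1$ satisfying (10). We claim that

$$\mathbb P(\mathcal C_{j,r}\mid\ell,\ell')\le C\,4^{-j}(\Gamma/g)^{3/2}.\tag{11}$$

The reason is that on $\mathcal C_{j,r}$ the two records together predict almost all digits of $B_j$. By (R4), the record of a single run leaves those digits nearly uniform.

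For $n<N$, let $\tilde u_n$ be $\eta$ times the entry of $Z_n$ with index $\lfloor j/b_n\rfloor$. For $n\ge N$, let $\tilde u_n=0$. On a good run,

$$|u_j-\tilde u_n|\le2A\eta b_n^3 .$$

For $n<N$ this follows from (R1) and (R2). For $n\ge N$ it follows from $|u_j|\le2\rho\le2\eta L$.

Let $\tilde x_n$ be the solution of $d(\tilde x_n)=\tilde u_n-\tilde u'_n$. It is a function of $(Z_n,Z'_n)$. On $\mathcal C_{j,r}$, (7) and (9) give

$$|\tilde x_n-X|\le\big(4A\,2^{n/4}\,\Gamma/g+1\big)m_j .$$

By (10), $\Gamma/g\ge c$. Hence there is an integer $n_0\ge0$, with $2^{n_0}\le C(\Gamma/g)^{3/2}$, such that the right side is less than $2^nm_j/(A(n+1)^2)$ for all $n\ge n_0$. By (R3), $\lfloor\tilde x_n/m_{j-n}\rfloor=\lfloor X/m_{j-n}\rfloor$ for $n_0\le n<j$. So $\mathcal C_{j,r}$ implies all of the events $F_0,\dots,F_{j-1}$, where

$$F_n=\begin{cases}\{\xi_{j-n}=\xi'_{j-n}=\lfloor\tilde x_n/m_{j-n}\rfloor\bmod2\},&n\ge n_0,\\ \{\xi_{j-n}=\xi'_{j-n}\},&n<n_0.\end{cases}$$

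Consider the product

$$\Pi=\prod_{n=0}^{j-1}\frac{\mathbf 1_{F_n}}{q_{j-n,n}\,q'_{j-n,n}} .$$

Let $\mathcal H_n$ be generated by $Z_n$, $Z'_n$ and the digits of both runs with indices below $j-n$. The factors of $\Pi$ with index greater than $n$ are $\mathcal H_n$-measurable. The runs are independent, so the denominator of factor $n$ is the conditional probability, given $\mathcal H_n$, of the observed pair $(\xi_{j-n},\xi'_{j-n})$. Given $\mathcal H_n$, the event $F_n$ allows one pair if $n\ge n_0$ and two pairs otherwise. The conditional mean of factor $n$ is accordingly at most $1$ or at most $2$.

Removing the factors in the order $n=0,1,\dots$ gives $\mathbb E\,\Pi\le2^{n_0}$. On $\mathcal C_{j,r}$, condition (R4) gives $\Pi\ge4^j/(8e^A)^2$. Markov's inequality proves (11).

For $g=0$ we use instead the bound $\mathbb P(B_j=B'_j\mid\ell,\ell')\le8\cdot2^{-j}$, which follows from (2).

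By (3) and (9), $\mathcal C_{j,r}$ is possible only if $|\ell-\ell'|\le4E$ somewhere on $[0,w-1]$. For given $\ell$ and $g$, this leaves at most $2(g+9E)$ lines $\ell'$. Summing over them yields

$$\mathbb P(\mathcal C_{j,r})\le\frac{C4^{-j}}{wh}\Big(E2^j+\sum_{1\le g\le C2^{-r/2}\Gamma}(g+E)(\Gamma/g)^{3/2}\Big)\le\frac{C4^{-j}}{wh}\big(E2^j+2^{-r/4}\Gamma^2+E\Gamma^{3/2}\big).$$

Now $E2^j/\Gamma^2\le L^22^{-j}$ and $E\Gamma^{-1/2}\le(EL)^{1/2}2^{-j/2}$. Since $2^{j/4}\ge w^{1/64}/2$ and $E\le w^{1/40}$, both quantities are at most $2^{-j/4}\le2^{-r/4}$. Therefore

$$\mathbb P(\mathcal C_{j,r})\le C\,2^{-r/4}\,\frac{\delta^2}{wh}.\tag{12}$$

**Step 7. Counting the wires.** For a wire $\omega$ and an integer $r\ge1$, let $j$ be $r$ plus the level of the node that $\omega$ feeds. Let $P_{\omega,r}$ be the probability that a run is good at this $j$ and has $\omega_j=\omega$. Set $P_{\omega,r}=0$ if $j\notin\mathcal J$. By (6) and (12),

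$$\sum_r\sum_\omega P_{\omega,r}\ge cL,\qquad\sum_\omega P_{\omega,r}^2=\sum_{j\in\mathcal J}\mathbb P(\mathcal C_{j,r})\le CL\,2^{-r/4}\frac{\delta^2}{wh}.$$

Applying the Cauchy–Schwarz inequality for each $r$ gives

$$cL\le C\sqrt{\frac{SL\delta^2}{wh}}\;\sum_{r\ge1}2^{-r/8}.$$

Thus $S\ge c\,whL/\delta^2=c\,whL^2\rho/E^2$, as required. ∎

Theorems 1 and 2 together determine the cost of accuracy in every $L^p$ norm.

**Theorem 3.** *Let $h\ge w$ and $1\le p\le\infty$.*

*(a) If $w$ exceeds an absolute constant and $1/2\le E\le w^{1/50}$, then every balanced subtraction-free circuit with $\mathcal E_p\le E$ has size at least $c\,\bar p\,wh\ln^2w/E^2$.*

*(b) Fix $\lambda\in(0,1]$. If $w\ge w_0(\lambda)$ and $1/2+\lambda\le E\le\sqrt{\bar p\ln w}$, then $FHT2SP$ with a square superpixel of side $O_\lambda(\sqrt{\bar p\ln w}/E)$ has $\mathcal E_p\le E$ and uses $O_\lambda(\bar p\,wh\ln^2w/E^2)$ additions.*

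*Proof.* (a) By Markov's inequality, the average weight at distance more than $e^{30}E$ from the lines is at most $e^{-30p}$. For $p=\infty$ it is zero. Apply Theorem 2 with distance $e^{30}E$ and $\varepsilon=\max(e^{-30p},1/w)$, and note that $\ln(1/\varepsilon)\ge\bar p$.

(b) Let $k$ be the least odd integer exceeding $2C\sqrt{\bar p\ln w}/(E-\frac12)$, where $C$ is the constant of Theorem 1. Since $E-\frac12\ge2\lambda E/3$, this $k$ has the stated order. For large $w$ we have $\ln k\le\sqrt{\ln w}$, so Theorem 1 bounds the $L^p$ error of every pattern by $E$. The cost is $O(k^2wh\ln w)$. ∎

Accuracy can also be defined by comparison with the Radon transform. In that case balance need not be assumed.

**Theorem 4.** *Let $h\ge w$, let $w$ exceed an absolute constant, and let $1\le E\le\sqrt{\ln w}$. Consider subtraction-free circuits with the following property. For every $1$-Lipschitz $f:\mathbb R^2\to\mathbb R$ that is $h$-periodic in $y$, and every line $\ell$, the output for $\ell$ on the pixel values of $f$ is within $E$ of $\frac1w\sum_{x=0}^{w-1}f(x,\ell(x))$. The least size of such a circuit is $\Theta(wh\ln^2w/E^2)$.*

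*Proof.* For the upper bound, take the algorithm of Theorem 3(b) with $p=1$ and $\lambda=1/2$, and divide its outputs by $w$. Each of its patterns has mean deviation at most $E$, which gives the required property.

For the lower bound we test three kinds of functions. Large constants show that the coefficients of each output sum to $1$. The function $\operatorname{dist}(y-\ell(x),h\mathbb Z)/\sqrt2$ shows that $\mathcal E_1\le\sqrt2E$. Finally, let $B$ be a set of at most $m$ consecutive columns, with $m\ge w^{3/4}$. The function $\max(0,m-\operatorname{dist}(x,B))$ gives

$$m\,\mu_\ell(B)\le2m^2/w+E\le3m^2/w .$$

So the circuit is balanced, and Theorem 3(a) applies. ∎

## 5. Discussion

The table lists the optimal orders for balanced subtraction-free circuits with $h\ge w$ and a fixed tolerance $E\ge2$. The third row combines Theorem 2 with Theorem 3(b), applied with $p=\ln(1/\varepsilon)$ and tolerance $E/e$.

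| Requirement | Superpixel side attaining the optimum | Least cost |
|---|---|---|
| Mean or root-mean-square error at most $E$ | $\Theta(\sqrt{\ln w})$ | $\Theta(wh\ln^2w)$ |
| $L^p$ error at most $E$, for $1\le p\le\ln w$ | $\Theta(\sqrt{p\ln w})$ | $\Theta(p\,wh\ln^2w)$ |
| All but a fraction $\varepsilon\in[1/w,e^{-30}]$ of the weight within $E$ | $\Theta(\sqrt{\ln w\,\ln(1/\varepsilon)})$ | $\Theta(wh\ln^2w\,\ln(1/\varepsilon))$ |
| Maximum error at most $E$ | $\Theta(\ln w)$ | $\Theta(wh\ln^3w)$ |

The third logarithm in the cost of $FHT2SP$ is thus the price of suppressing rare outliers. At the other end of the curve, every such circuit of size $O(wh\ln w)$ has mean error $\Omega(\sqrt{\ln w})$. The variance found in [10] for the Brady–Yong algorithm is therefore of the least possible order, even among schemes with nonnegative interpolation.

Non-square superpixels cannot improve these orders. This needs a comment, because [4, Theorem 1] is stated for arbitrary odd sides $\hat w$ and $\hat h$. With $\hat w=1$ and $\hat h$ of order $\ln w$, it would give bounded maximum error at cost $O(wh\ln^2w)$, contrary to Theorem 3(a). In that case, however, the algorithm reduces the rise $\hat ht$ modulo $w$. For $t=\lceil w/\hat h\rceil$, the selected pattern rises by at most one row of the original image, while the line rises by $t$ rows. That statement therefore needs a restriction such as $\hat h\le\hat w$. The main result of [4] uses square superpixels and is unaffected.

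The exclusion of subtraction is essential. On an $n\times n$ image, interpolate each column with a Jackson kernel of degree about $n/2$, and sum the interpolated values along the lines. The resulting matrix is nonnegative, balanced, and has $\mathcal E_2=O(1)$. It can be applied in $O(n^2\ln n)$ complex operations by fast Fourier and chirp transforms, in the manner of [13]. By Theorem 3(a), every subtraction-free circuit for the same matrix has size $\Omega(n^2\ln^2n)$.

Our results are asymptotic, and the constants in Theorem 2 give no useful bound at practical image sizes. The lower bounds do not cover $h<w$. We have also not determined how the optimal cost depends on $\lambda$ as the tolerance $1/2+\lambda$ approaches $1/2$.

## 6. Conclusion

For square and tall images, we determined the cost of accuracy for balanced subtraction-free Hough transforms in every $L^p$ norm. For $1\le E\le\sqrt{\bar p\ln w}$ it is $\Theta(\bar p\,wh\ln^2w/E^2)$, and $FHT2SP$ attains this order. When average accuracy suffices, a smaller superpixel lowers the cost from $wh\ln^3w$ to $wh\ln^2w$. No rearrangement of the summations and no nonnegative interpolation can lower that order further.
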